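# Finding a Minimal Unsatisfiable Subset Is FP^NP-Complete under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reasoning tasks ask for a *subset-minimal* set of constraints or features that suffices for a conclusion. The basic example is a minimal unsatisfiable subset (MUS) of a CNF formula. One can be found with a linear number of SAT calls, but it has been open whether a *logarithmic* number of calls to a solver that returns witnesses is enough. In this work, we prove that finding an MUS is complete for $\mathrm{FP^{NP}}$ under randomized one-query reductions, already for 3-CNF. Consequently, a randomized algorithm with logarithmically many calls exists if and only if $\mathrm{P^{NP}}\subseteq\mathrm{BPP}^{\mathrm{NP}}_{\parallel}$. Our proof combines certified interval bisection with an exchange property that makes *every* subset-minimal set cardinally-minimal. The same completeness holds for subset-minimal explanations of Neural Additive Models (NAMs) with pairwise interactions. Moreover, the randomness can be removed under a standard circuit assumption, but no relativizing argument removes it from the generic problem.

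## 1 Introduction

MUSes are used to debug specifications, diagnose systems and explain predictions. Their extraction is a special case of finding a minimal set for a monotone predicate (Marques-Silva and Janota, 2014). The usual algorithms delete elements while an NP oracle confirms that the remainder still suffices, so each query depends on earlier answers.

However, it has not been known whether this adaptivity is needed. Chen and Toda (1995) showed that finding an MUS is hard for $\mathrm{FP}^{\mathrm{NP}}_{\parallel}$, which allows a *single* round of queries, while the upper bound is $\mathrm{FP^{NP}}$. Janota and Marques-Silva (2016) showed that logarithmically many witness queries suffice when the number of minimal sets is constant. To our knowledge, the general gap has stood since 1995.

**Our contributions.** We answer the following question: *Is finding an arbitrary minimal set as hard as an arbitrary adaptive computation with an NP oracle?* It is. From any circuit we construct an unsatisfiable 3-CNF formula such that, with overwhelming probability, every MUS reveals the circuit's lexicographically largest satisfying assignment.

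**Our reduction vs. previous lower bounds.** Independent queries can be encoded in disjoint parts of a formula. Adaptive queries are harder to encode, because the solver may delete clauses in any order. It could commit to a late answer before the earlier ones are determined. In our construction, a set of deleted elements records a short list of partial computations, and its *size* determines how far they have advanced.

**Our use of exchange vs. its use for NAMs.** Bassan et al. (2026) explain NAMs in two stages. They first bisect intervals around unknown optima using a verifier. They then prove an exchange property, under which greedy deletion in the right order reaches a cardinally-minimal explanation. There, this makes the apparently harder problem easy. Our two loosely analogous stages make the apparently easier problem hard. Our exchange property forces greedy deletion to reach minimum cardinality in *every* order, and a set of that cardinality records a finished bisection.

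## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. Strings in $\{0,1\}^\ell$ are ordered lexicographically. The symbol $\bot$ lies below all of them, and $\max\emptyset=\bot$. A 3-CNF has at most three literals per clause.

### 2.2 NP Oracles

$\mathrm{FP^{NP}}$ is the class of functions computable in polynomial time with an NP oracle. The subscript $\parallel$ restricts a class to one round of queries. A *witness oracle* returns an arbitrary valid witness with each positive answer.

Given a circuit $\varphi$ whose set of satisfying assignments is $\mathcal W\subseteq\{0,1\}^\ell$, the problem LexMax asks for $\max\mathcal W$. It is $\mathrm{FP^{NP}}$-complete under metric (one-query) reductions (Krentel, 1988).

A *randomized metric reduction* from a function $F$ to a search problem consists of a polynomial-time encoder and decoder. Both see the input $X$, a unary parameter $\lambda$, and the same coins. With probability at least $1-2^{-\lambda}$, the decoder must recover $F(X)$ from **every** solution of the encoded instance. We call a search problem *complete* if some solution is computable in $\mathrm{FP^{NP}}$ and every function in $\mathrm{FP^{NP}}$ reduces to it.

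### 2.3 NAMs with Pairwise Interactions

A *pairwise NAM* is a classifier
$$f(\mathbf x)=\mathrm{step}\Big(\beta_0+\sum_i f_i(x_i)+\sum_{i\ne j}f_{ij}(x_i,x_j)\Big),$$
whose components are ReLU networks with rational weights. Here $\mathrm{step}(z)$ is $1$ for $z\ge0$ and $0$ otherwise.

## 3 Subset-Minimal Sets for Monotone Predicates

**Definition 1 (Monotone system).** A monotone system is a family $\mathcal I$ of subsets of $[n]$ that contains $\emptyset$ and is closed under taking subsets. It is given by a nondeterministic circuit accepting exactly the sets outside $\mathcal I$. Members of $\mathcal I$ are *removable*, and their complements are *sufficient*.

**Definition 2 (Minimal sets).** A sufficient set is *subset-minimal* if none of its proper subsets is sufficient. It is *cardinally-minimal* if no smaller set is sufficient. The problem MinSet asks for any subset-minimal sufficient set.

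We study two special cases.

- **MUS.** The elements are the clauses of an unsatisfiable CNF. A set is sufficient if it is unsatisfiable.
- **Explanations.** The elements are features. Given $f$, $\mathbf x$ and $\epsilon$, a set $\mathcal S$ is sufficient if $f(\mathbf z)=f(\mathbf x)$ whenever $\|\mathbf z-\mathbf x\|_\infty\le\epsilon$ and $\mathbf z_{\mathcal S}=\mathbf x_{\mathcal S}$. Insufficiency is in NP: guess the ReLU activation pattern and solve a linear program (Sälzer and Lange, 2021).

The greedy algorithm starts from $\mathcal S=[n]$ and deletes each element in turn if the remainder is sufficient. It solves all these problems in $\mathrm{FP^{NP}}$.

## 4 Encoding Adaptive Computation in Subset-Minimal Sets

The reduction has two stages. (i) We turn LexMax into a tree of bisection transcripts in which every branch can be completed. (ii) We turn any such tree into a monotone system in which every minimal set reveals a leaf. Proofs are in the Appendix.

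**Definition 3 (Certified tree).** A certified tree of depth $r\ge1$ is a prefix-closed set $\mathcal T\subseteq\{0,1\}^{\le r}$ containing the empty string. It is given by a nondeterministic circuit for *non*-membership. Its *leaves* are its members of length $r$. It has *no dead ends* if every member is a prefix of a leaf.

### 4.1 Stage 1 — Interval Bisection without Dead Ends

Ordinary binary search does not give a certified tree. The claim "the upper half contains no solution" can be refuted by a witness, but the opposite claim has no evident refutation. We therefore arrange that only a few solutions matter at any time, and claim only that our intervals have not lost any of them.

Set $L=\ell+\lambda+1$, $k=L+\lambda$ and $r=Lk\ell$. Draw independent functions $h_1,\dots,h_L:\{0,1\}^\ell\to\{0,1\}$, each with $(k+1)$-wise independent uniform values. For example, take the first bit of a random polynomial of degree at most $k$ over $\mathbb F_{2^\ell}$. Define
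$$\mathcal W_L=\mathcal W,\qquad \mathcal W_{j-1}=\{w\in\mathcal W_j:h_j(w)=0\}.$$

A prefix represents the interval of its extensions, and appending a bit halves that interval. A set $\mathcal X\subseteq\{0,1\}^\ell$ is *matched* by $p_1,\dots,p_k$ if there is an injection $\mu:\mathcal X\to[k]$ such that $p_{\mu(w)}$ is a prefix of $w$ for all $w\in\mathcal X$.

> **Algorithm 1: Reading a bisection transcript $v\in\{0,1\}^r$**
> 1. Set $w_0\gets\bot$.
> 2. For each phase $j=1,\dots,L$:
>    - Set $p_1,\dots,p_k$ to the empty string. Write $\mathcal X_j=\{w\in\mathcal W_j:w>w_{j-1}\}$.
>    - Append the next $k\ell$ bits of $v$ to $p_1,\dots,p_k$ in cyclic order. After each bit, **claim** that $\mathcal X_j$ is matched by $p_1,\dots,p_k$.
>    - Set $w_j\gets\max\big(\{w_{j-1}\}\cup(\{p_1,\dots,p_k\}\cap\mathcal W_j)\big)$.
> 3. Return $\mathrm{out}(v)=w_L$.

The algorithm neither computes $\mathcal X_j$ nor checks its claims. It runs in polynomial time, and always returns an element of $\mathcal W\cup\{\bot\}$. Let $\mathcal T$ consist of the strings of length at most $r$ for which all claims made while reading them are true.

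**Proposition 1.** *$\mathcal T$ is a certified tree whose circuit is constructible in polynomial time. With probability at least $1-2^{-\lambda}$, it has no dead ends and every leaf $v$ satisfies $\mathrm{out}(v)=\max\mathcal W$.*

### 4.2 Stage 2 — Making Every Subset-Minimal Set Cardinally-Minimal

This stage is deterministic and applies to any certified tree $\mathcal T$ of depth $r$. Let $m$ be the least power of two with $m\ge2r$, and put
$$q=m^4,\qquad n=q^3,\qquad b=n/m^2.$$
Identify $[n]$ with $\mathbb F_q^3$, and fix a map $\pi:\mathbb F_q\to[m]$ whose fibres have equal size. A nonempty string $u$ of length at most $r$ defines the polynomial $P_u(x)=\sum_{a=1}^{|u|}u_ax^{a-1}$ and the *cells*
$$\mathcal C(u,c)=\{(x,y,z):\pi(yP_u(x)+z)=c\},\qquad c\in[m].$$
For each $u$, these partition $[n]$ into $m$ sets of size $n/m=mb$.

A set $\mathcal A\subseteq[n]$ *passes* $u$ if
$$|\mathcal A\cap\mathcal C(u,c)|\le(|u|-1)\,b\quad\text{for some }c\in[m].$$
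It *fits* $v$ if it passes every nonempty prefix of $v$. Its *level* is $\mathrm{lev}(\mathcal A)=\lceil|\mathcal A|/(mb)\rceil$. When the level is at most $r$, let $\Lambda(\mathcal A)$ be the list of strings of length $\mathrm{lev}(\mathcal A)$ that $\mathcal A$ fits. Our system is
$$\mathcal I_{\mathcal T}=\{\mathcal A:\ \mathrm{lev}(\mathcal A)\le r\ \text{ and }\ \Lambda(\mathcal A)\cap\mathcal T\ne\emptyset\}.$$

By averaging, a set passes every string longer than its level, so it cannot commit to future bits. To pass a string shorter than its level, it must be unusually sparse in a cell. This can happen for only a few strings.

**Proposition 2.** *If $\mathrm{lev}(\mathcal A)\le r$, then $|\Lambda(\mathcal A)|\le4m^3$, and $\Lambda(\mathcal A)$ is computable in polynomial time. The family $\mathcal I_{\mathcal T}$ is a monotone system whose circuit is constructible in polynomial time.*

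The exchange property says that, for any removable set, at least half of all elements can be freely swapped into it.

**Proposition 3.** *Suppose $\mathcal T$ has no dead ends. For every removable $\mathcal A$ there is a set $\mathcal K$ with $|\mathcal K|\le n/2$ such that every $\mathcal A'$ with $\mathcal A'\cap\mathcal K\subseteq\mathcal A$ and $|\mathcal A'|\le rmb$ is removable. Consequently, every subset-minimal sufficient set $\mathcal S$ has size $n-rmb$, and $\Lambda([n]\setminus\mathcal S)$ contains a leaf of $\mathcal T$.*

It remains to express monotone systems as formulas and as networks. In both cases, the solver must be prevented from tampering with the part that checks witnesses.

**Proposition 4.** *From a monotone system one can construct in polynomial time:*

1. *an unsatisfiable 3-CNF, partitioned as $\mathcal H\cup\mathcal B_1\cup\dots\cup\mathcal B_n$ with all $\mathcal B_i$ of equal size, whose MUSes are exactly the sets $\mathcal H\cup\bigcup_{i\in\mathcal S}\mathcal B_i$ with $\mathcal S$ subset-minimal sufficient;*
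2. *a pairwise NAM whose sufficient sets, at $\mathbf x=\mathbf 0$ with $\epsilon=1$, are exactly those of the system.*

**Overall complexity results.** The two stages together give our main theorem.

**Theorem 1.** *The following problems are $\mathrm{FP^{NP}}$-complete under randomized metric reductions: MinSet, finding an MUS of a 3-CNF, and finding a subset-minimal explanation of a pairwise NAM. With probability at least $1-2^{-\lambda}$, all solutions of the constructed instance have the same size.*

This determines when few queries suffice. Below, an algorithm runs in polynomial time on inputs of length $N$. With probability at least $2/3$ over its coins, it must be correct whichever witnesses it receives.

**Theorem 2.** *For each problem in Theorem 1, the following are equivalent:*

- *(a) it has an algorithm making $O(\log N)$ witness queries;*
- *(b) it has an algorithm making one round of NP queries;*
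- *(c) $\mathrm{P^{NP}}\subseteq\mathrm{BPP}^{\mathrm{NP}}_{\parallel}$.*

## 5 The Role of Randomness

Coins are used only in Stage 1, and a standard assumption eliminates them.

**Proposition 5.** *Suppose some language in $\mathrm E=\mathrm{DTIME}(2^{O(s)})$ requires SAT-oracle circuits of size $2^{\Omega(s)}$ at all large input lengths $s$. Then the three problems are $\mathrm{FP^{NP}}$-complete under deterministic metric reductions.*

To relativize LexMax and MinSet, allow oracle gates in their circuits. Declare $\mathcal A$ non-removable if the circuit accepts a nonempty subset of $\mathcal A$, so that the system is monotone for every oracle. Both stages of our reduction work relative to any oracle. A deterministic reduction cannot.

**Proposition 6.** *Relative to some oracle, LexMax has no deterministic metric reduction to MinSet.*

## 6 Related Work

**Minimal sets.** The closest results are those of Chen and Toda (1995) and Janota and Marques-Silva (2016), described above. Papadimitriou and Wolfe (1988) proved that *recognizing* a minimally unsatisfiable formula is DP-complete. Proposition 4(1) adapts their selector construction.

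**Parallel search and hashing.** Karp, Upfal and Wigderson (1988) proved round lower bounds for finding a maximal set through a black-box membership oracle. They used hidden random partitions with increasing budgets, and our cells descend from that construction. Their argument does not apply to an NP oracle, which can inspect the whole instance. We instead make the partitions public, index them by transcripts, and list-decode using the usual second-moment proof of the Johnson bound. Stage 1 combines the nested hashing of Valiant and Vazirani (1986) with the top-down search of skip lists (Pugh, 1990).

**Additive models.** We take from Bassan et al. (2026) the observation that a univariate ReLU network can unpack a whole witness. Our version uses the Cantor encoding familiar from Siegelmann and Sontag (1995), and an integrality penalty as in Sälzer and Lange (2021). Refaeli et al. (2026) study provable explanations for NAMs with interactions.

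## 7 Limitations

Unconditional completeness under deterministic reductions remains open. Our reduction has a large polynomial blow-up, so it does not determine the best exponent in the number of queries. The network construction uses deep components and real inputs with polynomially many bits of precision. It does not cover shallow networks or Boolean features, and in particular does not settle prime implicant extraction.

## 8 Conclusion

The freedom to return any minimal set does not lower the complexity of MUS extraction: up to randomized reductions, the problem captures all of $\mathrm{FP^{NP}}$. Exchange properties, which give NAMs their short explanation searches, can also force every search to carry out a long adaptive computation.

# Appendix

Appendix A contains the proofs for Section 4, and Appendix B those for Section 5.

## A Proofs

### A.1 Proof of Proposition 1

**Certification.** Prefix closure is immediate. If $\mathcal X_j$ is not matched, it has an unmatched subset of size at most $k+1$: take $\mathcal X_j$ itself if $|\mathcal X_j|\le k$, and any $k+1$ of its elements otherwise. Conversely, subsets of matched sets are matched. A witness for $v\notin\mathcal T$ is thus a position in $v$ together with such a subset. We check it by running Algorithm 1 up to that position, evaluating $\varphi$ and the hash functions, and solving a bipartite matching problem.

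**Good coins.** Call the coins *good* if $\mathcal W_0=\emptyset$ and, for each $j\in[L]$, at most $k$ elements of $\mathcal W_j$ exceed $\max\mathcal W_{j-1}$.

The first condition fails with probability at most $2^{\ell-L}=2^{-\lambda-1}$. If the second fails at $j$, then $h_j=1$ on the $k+1$ largest elements of $\mathcal W_j$. Since $\mathcal W_j$ depends only on $h_{j+1},\dots,h_L$, this has probability at most $2^{-k-1}$. The total failure probability is at most $2^{-\lambda-1}+L2^{-k-1}\le2^{-\lambda}$. From now on, assume good coins.

**Correctness.** We show that $w_j=\max\mathcal W_j$ whenever $v\in\mathcal T$ contains $j$ complete phases. For $j=0$, both sides are $\bot$. At the end of phase $j$, each $p_a$ has length $\ell$, so the last claim gives $\mathcal X_j\subseteq\{p_1,\dots,p_k\}$. If $\mathcal X_j\neq\emptyset$, it contains $\max\mathcal W_j$, which becomes $w_j$. Otherwise, by induction,
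$$\max\mathcal W_j\le w_{j-1}=\max\mathcal W_{j-1}\le\max\mathcal W_j,$$
and again $w_j=\max\mathcal W_j$. Taking $j=L$ proves the assertion about leaves.

**No dead ends.** Let $v\in\mathcal T$ with $|v|<r$, and suppose the next bit is appended to $p_a$ in phase $j$. If this is not the first bit of the phase, the previous claim supplies a matching of $\mathcal X_j$. If it is the first, a matching exists because all prefixes are empty and $w_{j-1}=\max\mathcal W_{j-1}$ gives $|\mathcal X_j|\le k$.

If some $w$ is matched to $a$, append the next bit of $w$. Otherwise append $0$. The matching survives, so $v$ has a child in $\mathcal T$. ∎

### A.2 Proof of Proposition 2

**Lemma 1.** *If $1\le i<\mathrm{lev}(\mathcal A)\le r$, then $\mathcal A$ passes at most $2m^3$ strings of length $i$.*

*Proof.* Suppose it passes $J$ such strings. For each of them, choose a cell $\mathcal C_u$ that witnesses this, and put $\gamma_u=1/m-\mathbf 1_{\mathcal C_u}$. Expectations are over a uniform point of $\mathbb F_q^3$. Since $|\mathcal A|>imb$,
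$$\mathbb E[\mathbf 1_{\mathcal A}\gamma_u]=\frac{|\mathcal A|/m-|\mathcal A\cap\mathcal C_u|}{n}\ge\frac bn=\frac1{m^2},\qquad \mathbb E[\gamma_u^2]\le\frac1m.$$

Distinct $u,u'$ of length $i$ give distinct polynomials of degree less than $r$. These agree at fewer than $r$ values of $x$. For every other $x$, the map
$$(y,z)\mapsto(yP_u(x)+z,\ yP_{u'}(x)+z)$$
is a bijection of $\mathbb F_q^2$, so the conditional probability of $\mathcal C_u\cap\mathcal C_{u'}$ is $1/m^2$. At the exceptional values it is at most $1/m$. Hence
$$\mathbb E[\gamma_u\gamma_{u'}]=\Pr[\mathcal C_u\cap\mathcal C_{u'}]-\frac1{m^2}\le\frac r{qm}\le\frac1{2m^4}.$$
By Cauchy–Schwarz,
$$\frac{J^2}{m^4}\le\Big(\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_u\gamma_u\Big]\Big)^2\le\mathbb E\Big[\Big(\sum_u\gamma_u\Big)^2\Big]\le\frac Jm+\frac{J^2}{2m^4},$$
which gives $J\le2m^3$. ∎

To compute $\Lambda(\mathcal A)$, start with the empty string. Repeat $\mathrm{lev}(\mathcal A)$ times: replace each current string by those of its two children that $\mathcal A$ passes. By Lemma 1, every list before the last has at most $2m^3$ members, so the last has at most $4m^3$. Each test scans the $n=m^{12}$ elements, so the time is polynomial in $r$.

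The empty set is removable because $\mathcal T$ contains the empty string. Suppose $v\in\Lambda(\mathcal A)\cap\mathcal T$ and $\mathcal A'\subseteq\mathcal A$. Then the prefix of $v$ of length $\mathrm{lev}(\mathcal A')$ lies in $\Lambda(\mathcal A')\cap\mathcal T$. Thus $\mathcal I_{\mathcal T}$ is closed under subsets.

Finally, $\mathcal A\notin\mathcal I_{\mathcal T}$ exactly when its level exceeds $r$ or every string in $\Lambda(\mathcal A)$ lies outside $\mathcal T$. A nondeterministic circuit checks this by computing the list and guessing one witness per string. ∎

### A.3 Proof of Proposition 3

Choose $v\in\Lambda(\mathcal A)\cap\mathcal T$ and extend it to a leaf $\bar v$. If a prefix $u$ of $\bar v$ is longer than $v$, then $|\mathcal A|\le(|u|-1)mb$. One of its $m$ cells therefore contains at most $(|u|-1)b$ elements of $\mathcal A$. Hence $\mathcal A$ fits $\bar v$.

For each of the $r$ nonempty prefixes of $\bar v$, choose a cell witnessing that $\mathcal A$ passes it. Let $\mathcal K$ be their union, so $|\mathcal K|\le rn/m\le n/2$. If $\mathcal A'\cap\mathcal K\subseteq\mathcal A$, the same cells show that $\mathcal A'$ fits $\bar v$. If also $|\mathcal A'|\le rmb$, then a prefix of $\bar v$ lies in $\Lambda(\mathcal A')\cap\mathcal T$, so $\mathcal A'$ is removable.

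Now let $\mathcal S$ be subset-minimal sufficient, and put $\mathcal A=[n]\setminus\mathcal S$. If $|\mathcal A|<rmb$, then $|\mathcal A|<n/2$, so some element $e$ lies outside $\mathcal A\cup\mathcal K$. Then $\mathcal A\cup\{e\}$ is removable, contradicting minimality. Thus $|\mathcal A|=rmb$. Its level is $r$, so the nonempty set $\Lambda(\mathcal A)\cap\mathcal T$ consists of leaves. ∎

### A.4 Proof of Proposition 4

Encode the system's circuit as a CNF $\psi=C_1\wedge\dots\wedge C_M$ on variables $d_1,\dots,d_\nu$, with $\nu\ge n$. We require that $\mathcal A$ is non-removable exactly when $\psi$ has a model whose first $n$ bits are $\mathbf 1_{\mathcal A}$. We may assume that $M\ge2$, that no clause is empty, and that no clause repeats a variable. By monotonicity,
$$\mathcal S\text{ is sufficient}\iff\psi\wedge\bigwedge_{e\in\mathcal S}\neg d_e\text{ is unsatisfiable}.\tag{1}$$

**The formula.** Introduce selectors $s_1,\dots,s_M$, and write $\Pi_i=\bigvee_{j\ne i}s_j$. Let $\mathcal H$ contain the clauses
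$$C_i\vee\Pi_i,\qquad \neg l\vee\neg s_i\vee\Pi_i\quad(l\in C_i),\qquad \neg s_i\vee\neg s_j\quad(i<j).$$
For $e\in[n]$, let $\mathcal B_e$ contain the single clause $\neg d_e\vee s_1\vee\dots\vee s_M$.

A model of $\mathcal H$ cannot have two true selectors. If only $s_i$ is true, it must satisfy $C_i$ while falsifying all its literals, which is impossible. With all selectors false, $\mathcal H$ reduces to $\psi$ and $\mathcal B_e$ reduces to $\neg d_e$. By (1), $\mathcal H\cup\bigcup_{e\in\mathcal S}\mathcal B_e$ is unsatisfiable exactly when $\mathcal S$ is sufficient. In particular, the whole formula is unsatisfiable.

Each clause of $\mathcal H$ is the only clause of the whole formula falsified by some assignment:

- For $C_i\vee\Pi_i$, make $s_i$ the only true selector and falsify all literals of $C_i$.
- For $\neg l\vee\neg s_i\vee\Pi_i$, make $s_i$ the only true selector and $l$ the only true literal of $C_i$.
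- For $\neg s_i\vee\neg s_j$, make exactly these two selectors true.

Every unsatisfiable subset therefore contains $\mathcal H$, and the MUSes are as stated.

To obtain a 3-CNF, replace each longer clause by the usual chain
$$(l_1\vee l_2\vee y_1),\ (\neg y_1\vee l_3\vee y_2),\ \dots,\ (\neg y_{t-3}\vee l_{t-1}\vee l_t)$$
with fresh variables. A full chain can be satisfied exactly when the original clause holds. If a link is missing, the rest is satisfied by making the fresh variables true before the gap and false after it. Hence the new MUSes are exactly the old ones with clauses replaced by their chains. The blocks $\mathcal B_e$ still have equal size.

**The network.** Let $\mathrm{cl}(t)=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$. Define functions of one real variable $t$ by
$$\tau_0=2t-1,\qquad a_j=\mathrm{cl}(3\tau_{j-1}-1),\qquad \tau_j=3\tau_{j-1}-2a_j\qquad(j\in[\nu]).$$
Always $\mathbf a(t)\in[0,1]^\nu$. For $\alpha\in\{0,1\}^\nu$, put $t_\alpha=\frac12+\sum_j\alpha_j3^{-j}\in[\frac12,1]$. At $t=t_\alpha$, induction gives $a_j=\alpha_j$ and $\tau_j=\sum_{i>j}2\alpha_i3^{j-i}\in[0,1)$.

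Give the literals $d_j$ and $\neg d_j$ the values $a_j$ and $1-a_j$, and set
$$\mathrm{pen}(t)=\sum_j\min(a_j,1-a_j)+\sum_i\mathrm{ReLU}\Big(1-\sum_{l\in C_i}\mathrm{value}(l)\Big).$$
If $\alpha$ satisfies $\psi$, then $\mathrm{pen}(t_\alpha)=0$. Conversely, round $a_j$ to $1$ when $a_j\ge\frac12$, and to $0$ otherwise. If the result falsifies a clause, each literal of that clause has value $\min(a_j,1-a_j)$ for its own variable, so $\mathrm{pen}(t)\ge1$. Thus $\mathrm{pen}(t)<1$ implies that the rounding satisfies $\psi$.

Define
$$\sigma(t)=\mathrm{cl}(2t),\qquad g(t)=\mathrm{ReLU}\big(\sigma(t)-\mathrm{pen}(t)\big)\in[0,1],$$
$$G_i(\mathbf z)=g(z_i)-\sum_{j\in[n]\setminus\{i\}}\min\Big(g(z_i),\ 2\,\mathrm{ReLU}\big(a_j(z_i)-\sigma(z_j)\big)\Big),$$
and $f(\mathbf z)=\mathrm{step}\big(\frac12-\sum_iG_i(\mathbf z)\big)$. This is a pairwise NAM of polynomial size, and $f(\mathbf 0)=1$.

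Suppose $\mathcal A$ is removable and $\mathbf z$ vanishes outside $\mathcal A$. If $g(z_i)=0$, then $G_i=0$. Otherwise $i\in\mathcal A$ and $\mathrm{pen}(z_i)<1$, so the set $\{j\in[n]:a_j(z_i)\ge\frac12\}$ is non-removable. It must contain some $j\notin\mathcal A$. Since $\sigma(z_j)=0$, the term subtracted for this $j$ equals $g(z_i)$, and $G_i\le0$. Therefore $f(\mathbf z)=1$.

Suppose instead that $\mathcal A$ is non-removable, and hence nonempty. Choose a model $\alpha$ of $\psi$ beginning with $\mathbf 1_{\mathcal A}$. Set $z_i=t_\alpha$ on $\mathcal A$ and $z_i=0$ elsewhere. All subtracted terms vanish, so $\sum_iG_i=|\mathcal A|\ge1$ and $f(\mathbf z)=0$. ∎

### A.5 Proof of Theorem 1

The greedy algorithm gives membership. For hardness, reduce from LexMax by constructing $\mathcal T$ and then $\mathcal I_{\mathcal T}$. Given a solution $\mathcal S$, the decoder computes $\Lambda([n]\setminus\mathcal S)$. It returns the maximum of $\mathrm{out}(v)$ over the listed strings of length $r$, or $\bot$ if there are none.

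Every candidate lies in $\mathcal W\cup\{\bot\}$. On good coins, Proposition 3 puts a leaf in the list, and Proposition 1 shows that its candidate is $\max\mathcal W$. The decoder is therefore correct for every solution, without needing to identify the leaf. Proposition 4 transfers the reduction, and the equality of solution sizes, to the other two problems. ∎

### A.6 Proof of Theorem 2

Given Theorem 1, the simulations are standard. We include them for completeness.

**(a) ⇒ (c).** Take a language in $\mathrm{P^{NP}}$, and compose its reduction, for $\lambda=5$, with the assumed algorithm. With probability above $0.6$, the resulting machine is correct on all runs with valid oracle answers. Clock and pad it so that every run makes exactly $Q=O(\log N)$ queries and outputs a bit. Fix its coins.

Call a run *plausible* if its positive answers come with valid witnesses. Negative answers are not checked. For every answer sequence in $\{0,1\}^Q$ and every output bit, ask in parallel whether a plausible run produces them. These are polynomially many NP queries.

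A plausible run with the lexicographically largest answer sequence has only valid answers. Otherwise we could correct a wrong "no" and answer "no" thereafter, obtaining a larger sequence. Return the output of such a run, and amplify by parallel repetition.

**(c) ⇒ (b).** The bits of the greedy algorithm's output form a language in $\mathrm{P^{NP}}$. Compute all $n$ bits in parallel, each with error at most $1/(3n)$.

**(b) ⇒ (a).** Find by binary search the largest $t$ such that $t$ of the parallel queries have witnesses. A witness for this statement identifies exactly the positive queries. ∎

## B Proofs on Randomness

### B.1 Proof of Proposition 5

Klivans and van Melkebeek (2002) show that the assumption yields, for each $t$, a generator with seed length $O(\log t)$ and running time $\mathrm{poly}(t)$ that fools size-$t$ SAT-oracle circuits to within $1/t$.

Take $\lambda=1$. Goodness of the coins is decidable in $\mathrm{P^{NP}}$, by finding up to $k+1$ largest elements of each $\mathcal W_j$. So, for a suitable polynomial $t$, some seed produces good coins.

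Build one system per seed on disjoint ground sets, and call a set removable if each of its parts is. A minimal sufficient set restricts to a minimal sufficient set in every part. Decode all parts and take the maximum. All candidates lie in $\mathcal W\cup\{\bot\}$, and one equals $\max\mathcal W$. Finally, apply Proposition 4. ∎

### B.2 Proof of Proposition 6

Fix a deterministic polynomial-time encoder and decoder, and a large length $\ell$. Hold the oracle fixed at all other lengths. Let $\mathcal W$ be its part of length $\ell$, and let $\varphi$ test membership in $\mathcal W$. We choose $\mathcal W$ so that the reduction fails. Only queries of length $\ell$ are recorded below.

Run the encoder with $\mathcal W=\emptyset$, and put its queries in a set $\mathcal Z$. It outputs a system on $[n]$ whose circuit has at most $\kappa$ oracle gates. Put $t=n^2\kappa+1$. Starting from $\mathcal A=\emptyset$, we maintain that $\mathcal A$ is removable for **every** $\mathcal W$ disjoint from $\mathcal Z$. A round has two steps.

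1. Run the decoder on $[n]\setminus\mathcal A$ with $\mathcal W=\emptyset$. Add its queries and its output to $\mathcal Z$, and call the resulting set $\mathcal Z_0$.
2. For each $e\notin\mathcal A$, do the following $t$ times. If $\mathcal A\cup\{e\}$ is removable for every $\mathcal W$ disjoint from $\mathcal Z$, add $e$ to $\mathcal A$ and begin a new round. Otherwise, choose a counterexample $\mathcal W$ and an accepting computation showing that $\mathcal A\cup\{e\}$ is non-removable. Record its sets $(\mathcal Y,\mathcal N)$ of positive and negative queries, and add $\mathcal Y$ to $\mathcal Z$.

Since $\mathcal A$ grows at most $n$ times, some round finishes step 2. Throughout, $|\mathcal Z|$ is polynomial in $\ell$. In the last round, the recorded sets $\mathcal Y$ are pairwise disjoint and avoid $\mathcal Z_0$.

Independently for each $e\notin\mathcal A$, choose one of its $t$ records $(\mathcal Y_e,\mathcal N_e)$ uniformly. For $e\ne e'$, the set $\mathcal N_e$ meets at most $\kappa$ of the positive sets recorded for $e'$, so it meets $\mathcal Y_{e'}$ with probability at most $\kappa/t$. As $n^2\kappa/t<1$, some choice has no such conflict.

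Fix this choice. Let $\mathcal W$ be $\bigcup_e\mathcal Y_e$ together with one string outside $\mathcal Z\cup\bigcup_e\mathcal N_e$, which exists for large $\ell$. Since $\mathcal W$ avoids $\mathcal Z_0$, the encoder and decoder behave as simulated, and $\mathcal A$ is removable. Each chosen computation still accepts, so no $\mathcal A\cup\{e\}$ is removable. Thus $[n]\setminus\mathcal A$ is a solution. Yet the decoder's output lies outside the nonempty set $\mathcal W$.

Enumerating all encoder–decoder pairs, and using for each a length beyond all queries relevant to earlier pairs, yields the oracle. ∎
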